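# Undoing implicit regularization in distribution-free regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariance of the data has a long tail of small eigenvalues, that tail acts on ridge regression as an extra penalty equal to its trace. Tsigler and Bartlett (2023) quantified this effect for sub-Gaussian data, and showed that a negative ridge parameter can partly cancel it if the coordinates are independent. We determine how much of it an arbitrary learner can cancel when the distribution is unrestricted, apart from a bounded response. For every $\lambda>0$ we construct a predictor whose expected squared loss is at most
$$\inf_\theta\{R(\theta)+\lambda\|\theta\|^2\}+\frac Cn\Big(1+\sum_i\min\{1,\lambda_i^2/\lambda^2\}\Big),$$
where $\lambda_i$ are the covariance eigenvalues. The classical bound has first powers of the eigenvalues in place of squares. A matching lower bound, valid even for noiseless responses, gives the minimax regret of linear and kernel regression for every eigenvalue sequence. In particular, uniform learning is possible exactly when the eigenvalues are square summable. The rate $n^{-\alpha/(\alpha+1)}$ for $\lambda_i\le i^{-\alpha}$ extends from $\alpha>1$ to $\alpha>1/2$, and no further. The optimal predictor takes exponential time. A polynomial-time predictor attains a slower rate in general, and the optimal rate for well-specified problems under a leverage condition.

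## 1 Introduction

### 1.1 Motivation and contribution

The classical theory of ridge and kernel regression measures the difficulty of a problem by the effective dimension $d_1(\lambda)=\sum_i\min\{1,\lambda_i/\lambda\}$, where $\lambda$ is the level of regularization. The theory of overparameterized regression explains why ridge regression cannot escape this quantity. Tsigler and Bartlett (2023) showed that the eigenvalues beyond the first $k$ add $n^{-1}\sum_{i>k}\lambda_i$ to the regularization. With a non-negative parameter, ridge regression therefore never operates at a level where $d_1(\lambda)$ is much larger than $n$. They also found that a negative parameter can cancel much of this implicit regularization. For that result they had to reinstate the independence assumption that their main upper bounds avoid.

Is the trace of the tail a cost of the problem, or only a cost of the method? We answer this question with no independence, sub-Gaussianity, bound on the covariates or model for the response. The trace is never the obstacle, and the correct measure of difficulty is
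$$d_2(\lambda)=\sum_i\min\{1,\lambda_i^2/\lambda^2\}.$$
We prove that $d_2$ can replace $d_1$ in the distribution-free oracle inequality for ridge regression, keeping the leading constant one. We also prove that the resulting bound is optimal for every eigenvalue sequence. The quantity $d_2$ never exceeds $d_1$, and it can be bounded while $d_1$ is infinite.

Section 2 gives the setting and the predictor, and Section 3 develops the intuition. Section 4 states the main results and Section 5 gives the structure of their proofs. Section 6 treats polynomial time, Section 7 compares with other bounds, and Section 8 concludes. The remaining proofs are in the appendix.

### 1.2 Related work

Earlier results fall roughly into three groups.

The first bounds the risk through $d_1$ or the trace of the tail (Zhang, 2005; Bartlett et al., 2005; Caponnetto and De Vito, 2007). Distribution-free bounds of this kind come from the leave-one-out argument of Forster and Warmuth (2002), developed further by Mourtada et al. (2022).

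The second gives sharp descriptions of ridge regression and other spectral methods under assumptions on the features (Bartlett et al., 2020; Tsigler and Bartlett, 2023; Cheng and Montanari, 2024; Barzilai and Shamir, 2024; Cheng, 2026; Kim et al., 2026).

The third cancels implicit regularization in particular models (Kobak et al., 2020; Zhao, 2026a,b; Ranade and Sahai, 2026). It is closest to this paper in aim, and we return to it in Section 7.

## 2 Distribution-free regression setup

### 2.1 Covariate model

The covariate $x$ takes values in a separable Hilbert space $\mathcal H$. Its uncentered covariance is defined by $\langle\theta,\Sigma\theta\rangle=\|\theta\|_\Sigma^2=\mathbb E\langle\theta,x\rangle^2$. We take $\Sigma$ to be compact, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and eigenvectors $\varphi_i$. The trace $\mathbb E\|x\|^2$ may be infinite. Our predictors use only inner products, so they apply to any positive semidefinite kernel.

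### 2.2 Response model

We assume only that $|y|\le1$. The learner observes $n$ independent copies of $(x,y)$ and may output any function $f$. Its risk is $R(f)=\mathbb E(y-f(x))^2$. We write $R(\theta)$ for the risk of $\langle\theta,\cdot\rangle$, and $\operatorname{clip}$ for the projection onto $[-1,1]$. The letter $C$ denotes absolute constants. Our $\lambda$ corresponds to $\lambda/n$ in Tsigler and Bartlett (2023).

### 2.3 Learning procedure

If $n<8$, predict zero. Otherwise put $m=\lfloor n/4\rfloor$ and $\Lambda=\lambda m$, and take four blocks of $m$ observations. Denote the first three by $(u_s)$, $(w_l,y_l')$ and $(x_i,y_i)$. The responses of the first block are not used.

For masks $\xi,\zeta\in\{0,1\}^m$ and coefficients $a,b\in\mathbb R^m$, define
$$v_b=\frac1\Lambda\sum_sb_su_s,\qquad \theta_{a,b}=\frac2\Lambda\sum_l\xi_l\big(y_l'-\langle v_b,w_l\rangle+a_l\big)w_l.\tag{1}$$
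Let $f_{\xi,\zeta}=\operatorname{clip}\langle\theta_{\hat a,\hat b},\cdot\rangle$, where $(\hat a,\hat b)$ minimizes
$$\sum_i\zeta_i\big(y_i-\langle\theta_{a,b},x_i\rangle\big)^2+\frac{\|a\|^2+\|b\|^2}{44}.\tag{2}$$
For $j=0,\dots,m$, let $\bar f_j$ be the average of these $4^m$ predictors with weights proportional to $e^{-S_j/8}$. Here $S_j$ is the predictor's total squared error on the first $j$ points of the fourth block. The output is $\hat f=(m+1)^{-1}\sum_j\bar f_j$.

Formula (1) imitates the equation $\theta=\lambda^{-1}\mathbb E[(y-\langle\theta,x\rangle)x]$ of population ridge regression. The vector $v_b$ is a pilot estimate, $a$ is a correction, and the factor $2$ compensates for the mask.

## 3 The story of the squared eigenvalues

### 3.1 A tail that can be ignored vs. a tail that cannot

**A tail that can be ignored.** With probability $1/2$ let $(x,y)=(0,0)$. Otherwise let $y$ be a random sign and $x=ye_1+te_J$, with $J$ uniform on $\{2,\dots,p\}$. For $t^2=(p-1)p^{-\alpha}$ the eigenvalues satisfy $\lambda_i\le i^{-\alpha}$, and $y=\langle e_1,x\rangle$.

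Fix $n$ and $\alpha<1$, and let $p\to\infty$. With probability tending to one, all sampled values of $J$ differ. If $n_1$ training points are nonzero, ridge regression then predicts $yn_1/(n_1+t^2+n\lambda)$. This tends to zero uniformly in $\lambda\ge0$, so its worst-case risk is at least $1/2$ for every $n$. Negative $\lambda$ is unavailable once the sample contains a zero, because the Gram matrix is then singular. Yet the problem is easy: the tail affects only the diagonal of the Gram matrix.

**A tail that cannot be ignored.** Divide a vocabulary of $p$ words into $L$ equal groups, and give each word a hidden sign. A document with label $y=\pm1$ contains one random word from each group, recorded as $y$ times its hidden sign. The covariance has one eigenvalue $\lambda=L^2/p$, which carries the signal, and $p-L$ eigenvalues $L/p$. Thus $d_1(\lambda)\approx p/L$ and $d_2(\lambda)\approx1+p/L^2$.

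A test document that shares no word with the sample cannot be classified. A single shared word reveals its label. By the birthday problem, the transition occurs at $n\approx p/L^2$. Interpolation waits until most of the words have been seen, which takes $n\approx p/L$.

### 3.2 What previous work provides

Tsigler and Bartlett (2023) separate the first $k$ eigendirections and study the Gram matrix of the tail. For independent coordinates its eigenvalues equal $\sum_{i>k}\lambda_i$, up to fluctuations of order $n\lambda_{k+1}+(n\sum_{i>k}\lambda_i^2)^{1/2}$. A negative ridge parameter can remove the common value but not the fluctuations. This suggests that the squared eigenvalues mark the real limit. For a general distribution, however, the eigenvalues of this matrix have no common value to subtract.

### 3.3 Our approach

The proof rests on three ideas.

First, an observer who knows $\Sigma$ could replace each eigenvalue $\lambda_i\le\lambda$ by $\lambda_i^2/\lambda$. The classical effective dimension of this *surrogate* problem is $d_2(\lambda)$. We show that the dual coefficients of the surrogate ridge solution also work with the true inner product. The learner can search for them using inner products between different blocks, which contain no diagonal terms.

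Second, the resulting linear function may be arbitrarily bad on a set of probability about $d_2/n$. Naming the affected training points would cost a logarithm. A random half of the sample, however, avoids $q$ given points with probability $2^{-q}$, as in the sampling argument of Clarkson and Shor (1989). Exponential weights over all masks therefore remove those points at a cost of $O(q/n)$.

Third, to obtain leading constant one we compare with the global minimizer of a truncated loss. Unlike the population ridge solution, it stays nearly optimal when a set of small probability is deleted.

## 4 Main results

**Theorem 1 (Upper bound).** *For every distribution with $|y|\le1$, every $n$ and every $\lambda>0$, the predictor of Section 2.3 satisfies*
$$\mathbb ER(\hat f)\le\inf_{\theta\in\mathcal H}\big\{R(\theta)+\lambda\|\theta\|^2\big\}+C\,\frac{1+d_2(\lambda)}n.$$
*There is also a single predictor, with no tuning parameter, that satisfies this bound for all $\lambda$ at once, with $1+d_2(\lambda)$ replaced by $\log(3+|\log\lambda|)+d_2(\lambda)$.*

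For example, $d_2(\lambda)\le\mathbb E\langle x,x'\rangle^2/\lambda^2$ for an independent copy $x'$ of $x$. The regret against the ball of radius $B$ is therefore at most
$$C\big(B^4\,\mathbb E\langle x,x'\rangle^2/n\big)^{1/3}+C/n.$$
The norm of the covariate does not appear.

To state optimality, fix a non-increasing sequence $\bar\lambda_i\ge0$, and let $\bar d_2$ be $d_2$ computed from it. Define the minimax regret
$$\mathcal R_n(\bar\lambda,B)=\inf_{\hat f}\sup\Big\{\mathbb ER(\hat f)-\inf_{\|\theta\|\le B}R(\theta)\Big\},$$
where the supremum is over distributions on $\ell_2\times[-1,1]$ with $\lambda_i\le\bar\lambda_i$ for all $i$. We assume $B^2\bar\lambda_1\ge1$, so that the ball can contain predictors as large as the response.

**Theorem 2 (Minimax regret for every spectrum).** *Let $\rho=\min\big\{1,\ \inf_{\lambda>0}(\lambda B^2+\bar d_2(\lambda)/n)\big\}$. Then*
$$\rho/200\le\mathcal R_n(\bar\lambda,B)\le C\rho.$$
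*The lower bound holds even if $y=\langle\theta^*,x\rangle$ almost surely for some $\|\theta^*\|\le B$.*

Thus the noiseless problem and the fully misspecified problem are equally hard, up to an absolute constant.

**Corollary 3.** *The regret $\mathcal R_n(\bar\lambda,B)$ tends to zero if and only if $\sum_i\bar\lambda_i^2<\infty$. For $\bar\lambda_i=i^{-\alpha}$ and $B=1$, it has order $n^{-\alpha/(\alpha+1)}$ if $\alpha>1/2$, and order $1$ if $\alpha\le1/2$.*

*Proof.* If the squares are not summable, then $\bar d_2\equiv\infty$. Otherwise $\bar d_2$ is finite everywhere. For the power law with $\alpha>1/2$, it has order $\lambda^{-1/\alpha}$ on $(0,1]$. Apply Theorem 2. ∎

By Section 3.1, ridge regression has constant worst-case risk throughout the range $1/2<\alpha<1$.

One might hope to improve Theorem 1 for a particular covariance and a particularly smooth signal. The rate cannot be improved for any signal that involves two different eigenvalues.

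**Theorem 4 (Fixed covariance and signal).** *Fix $\Sigma$ and $\theta^*$ with $\|\theta^*\|_\Sigma<1$. Suppose that $\theta^*$ has nonzero components along two eigenvectors with different positive eigenvalues. Consider the distributions with covariance $U\Sigma U^\top$ and $y=\langle U\theta^*,x\rangle\in[-1,1]$, where $U$ is an unknown orthogonal operator. Their minimax risk equals*
$$\min\Big\{1,\ \inf_{\lambda>0}\Big(\lambda+\frac{1+d_2(\lambda)}n\Big)\Big\}$$
*up to factors that depend on $\Sigma$ and $\theta^*$ but not on $n$.*

## 5 Structure of the proofs

### 5.1 Upper bound

Fix $\lambda$ with $d_2(\lambda)<\infty$. Let $k$ be the number of eigenvalues above $\lambda$, and put
$$D=1+d_2(\lambda)=1+k+\lambda^{-2}\sum_{i>k}\lambda_i^2.$$
For a matrix $M$ with singular values $s_j$, the Eckart–Young theorem gives
$$\nu(M):=\sum_j\min\{1,s_j^2\}=\min_{M=M_1+M_2}\big(\operatorname{rank}M_1+\|M_2\|_F^2\big),\tag{3}$$
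and the minimum is attained with $\|M_2\|\le1$.

Suppose that $M$ is $t$ times the matrix of inner products between independent samples of sizes $N$ and $N'$. Separating the first $k$ eigendirections in (3) yields
$$\mathbb E\nu(M)\le k+t^2NN'\sum_{i>k}\lambda_i^2.\tag{4}$$
The same bound holds after any rows or columns are set to zero.

We use the following leave-one-out facts. Part (a) is the argument of Forster and Warmuth (2002), in the truncated form used by Mourtada et al. (2022).

**Lemma 5.** *Given vectors $z_1,\dots,z_N$, numbers $t_1,\dots,t_N$ and $\kappa>0$, let $\hat\theta$ minimize $\sum_i(t_i-\langle\theta,z_i\rangle)^2+\kappa\|\theta\|^2$. Let $\hat\theta_{-i}$ be the minimizer without the $i$-th term. Define*
$$r_i=t_i-\langle\hat\theta,z_i\rangle,\qquad\tilde r_i=t_i-\langle\hat\theta_{-i},z_i\rangle,\qquad h_i=\Big\langle z_i,\Big(\sum_jz_jz_j^\top+\kappa I\Big)^{-1}z_i\Big\rangle,$$
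*and let $h=\sum_ih_i$ be the total leverage. Then:*

*(a) $r_i=(1-h_i)\tilde r_i$, and $\min\{\tilde r_i^2,\tau^2\}\le r_i^2+2\tau^2h_i$ for every $\tau$.*

*(b) If all $|t_i|\le1$, then $N^{-1}\sum_i\kappa\|\hat\theta_{-i}\|^2\le\kappa\|\hat\theta\|^2+4h+4$.*

*(c) $h\le\nu(Z/\sqrt\kappa)$, where $Z$ has rows $z_i$.*

Next we construct the surrogate. Given $\theta_0\in\mathcal H$, let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_k,\theta_0$. Put
$$\Sigma_\perp=(I-\Pi)\Sigma(I-\Pi),\qquad T=\Pi+(\Sigma_\perp/\lambda)^{1/2}.$$
The surrogate covariate is $Tx$. It appears only in the analysis.

**Lemma 6 (Surrogate).** *We have $\|T\|\le1$ and $T\theta_0=\theta_0$. Moreover:*

*(a) For every $v$, the vector $\Delta=v-T^2v$ is orthogonal to $\theta_0$, and $\|\Delta\|_\Sigma^2\le\lambda\|Tv-\theta_0\|^2$.*

*(b) For at most $m+1$ copies of $Tx$, some of them possibly replaced by zero, and $\kappa\ge\Lambda/2$, the total leverage satisfies $\mathbb Eh\le4D$.*

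Below, $(x,y)$ is an independent test point. Expectations cover both it and the training data unless stated otherwise.

**Lemma 7 (Pilot estimate).** *For every $\theta_0$ there are $b\in\mathbb R^m$ and a set $O\subset\mathcal H$, depending on the first block, such that*
$$\|b\|^2\le\Lambda\|\theta_0\|^2,\qquad\mathbb P(x\in O)\le\frac{8D}m,\qquad\mathbb E\big[\langle v_b-\theta_0,x\rangle^2\mathbf 1_{x\notin O}\big]\le10\lambda\|\theta_0\|^2.$$

We now choose $\theta_0$ to be a global minimizer of
$$\mathcal L(\theta)=\mathbb E\,\psi(y-\langle\theta,x\rangle)+\lambda\|\theta\|^2,\qquad\psi(t)=\min\{t^2,16\}.$$
A minimizer exists: a minimizing sequence is bounded, and the expectation is continuous along weakly convergent sequences by bounded convergence. Define
$$G_0=\{(x,y):|y-\langle\theta_0,x\rangle|\le4\},\qquad\eta=(y-\langle\theta_0,x\rangle)\mathbf 1_{G_0}.$$
Then
$$\mathcal L(\theta_0)=\mathbb E\eta^2+16\,\mathbb P(G_0^c)+\lambda\|\theta_0\|^2\le\inf_\theta\{R(\theta)+\lambda\|\theta\|^2\}.\tag{5}$$

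**Lemma 8 (Corrected estimate).** *Take $b$ and $O$ from Lemma 7, and put $G_1=G_0\cap\{x\notin O\}$. Let $\xi_l$ be an independent fair bit multiplied by the indicator of $(w_l,y_l')\in G_1$. There are $a\in\mathbb R^m$ and $G_2\subset G_1$, depending on the first two blocks and $\xi$, such that*
$$\mathbb P(G_0\setminus G_2)\le\frac{CD}m,\qquad\mathbb E\big(\|a\|^2+\|b\|^2\big)\le11\Lambda\|\theta_0\|^2+CD,$$
$$\mathbb E\big[(y-\langle\theta_{a,b},x\rangle)^2\mathbf 1_{G_2}\big]\le\mathbb E\eta^2+\frac\lambda2\|\theta_0\|^2+\frac{CD}m.$$

The last ingredient is the progressive mixture bound (Yang, 2000; Catoni, 2004).

**Lemma 9.** *Fix a countable family of predictors $f_\omega$ with values in $[-1,1]$, and a prior $P$ on it. Mix them on $m$ independent observations as in Section 2.3, with weights proportional to $P(\omega)e^{-S_j(\omega)/8}$. For every distribution $Q$ on the family,*
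$$\mathbb ER(\hat f)\le\mathbb E_{\omega\sim Q}R(f_\omega)+\frac{8\,\mathrm{KL}(Q\|P)}{m+1}.$$

**Proof of Theorem 1.** Draw $\xi$ as in Lemma 8. Let $\zeta_i$ be an independent fair bit multiplied by the indicator of $(x_i,y_i)\in G_2$. Given the first two blocks and $\xi$, the masked points of the third block are i.i.d. Append one more such point.

Since $\theta_{a,b}$ is affine in $(a,b)$, problem (2) is a ridge regression. On the enlarged block its design is $[M,-MM']$, where
$$M_{il}=2\zeta_i\xi_l\langle x_i,w_l\rangle/\Lambda,\qquad M'_{ls}=\langle w_l,u_s\rangle/\Lambda.$$
Using the optimal decompositions in (3), write
$$[M,-MM']=M_1[I,-M']+[0,-M_2M_1']+[M_2,-M_2M_2'].$$
This shows that $\nu([M,-MM'])\le2\nu(M)+\nu(M')$. By (4) and Lemma 5(c), the total leverage satisfies $\mathbb Eh\le CD$.

Apply Lemma 5(a) with $\tau=2$, and use exchangeability. The sum of squared residuals is at most the value of the objective at the pair $(a,b)$ of Lemma 8. Also, $(y-\operatorname{clip}t)^2\le\min\{(y-t)^2,4\}$. Hence
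$$\frac{m+1}2\,\mathbb E\big[(y-f_{\xi,\zeta}(x))^2\mathbf 1_{G_2}\big]\le\frac{m+1}2\,\mathbb E\big[(y-\langle\theta_{a,b},x\rangle)^2\mathbf 1_{G_2}\big]+\frac{\mathbb E(\|a\|^2+\|b\|^2)}{44}+CD.$$
The loss outside $G_2$ is at most $4$. Lemma 8 therefore gives
$$\mathbb ER(f_{\xi,\zeta})\le\mathbb E\eta^2+\lambda\|\theta_0\|^2+4\,\mathbb P(G_2^c)+CD/m.\tag{6}$$

Let $Q$ be the law of $(\xi,\zeta)$ given the first three blocks, and let $P$ be uniform. On the support of $Q$ we have $Q/P=2^q$. Here $q$ counts the points of the second block outside $G_1$ and the points of the third block outside $G_2$. Since $\mathbb Eq\le2m\,\mathbb P(G_2^c)$,
$$\frac{8\,\mathbb E\,\mathrm{KL}(Q\|P)}{m+1}\le12\,\mathbb P(G_2^c).$$
Combine this with (6), Lemma 9 and the bound $\mathbb P(G_2^c)\le\mathbb P(G_0^c)+CD/m$. The result is $\mathbb ER(\hat f)\le\mathcal L(\theta_0)+CD/m$, and (5) proves the first claim.

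For the second, mix also over $\lambda=2^j$, $j\in\mathbb Z$, with prior weights proportional to $(1+j^2)^{-1}$. Rounding $\lambda$ down to this grid multiplies $d_2$ by at most $4$. ∎

### 5.2 Lower bounds

The vocabulary example can be fitted under any eigenvalue sequence by using groups of different sizes.

**Lemma 10 (Hidden signs).** *Let $\mu>0$, $\delta\in(0,1]$ and $\gamma_1,\gamma_2,\ldots\ge0$. Put $d'=\sum_j\min\{1,\gamma_j^2/\mu^2\}$, and suppose that $n\delta\le(1+d')/50$. There are a finite-dimensional space $E$, a unit vector $v\in E$, a random pair $(x,y)\in E\times\{\pm1\}$ and an independent random orthogonal map $U$ of $E$ with the following properties.*

*(a) $y=\sqrt{\delta/\mu}\,\langle v,x\rangle$.*

*(b) $\delta\,\mathbb Exx^\top=\mu vv^\top+\Gamma$, where $\Gamma v=0$. The eigenvalues of $\Gamma$ on $v^\perp$ are bounded by positive terms $\gamma_j$ with distinct indices.*

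*(c) Suppose that each of $n$ training pairs is, independently, a copy of $(Ux,y)$ with probability $\delta$, and is otherwise drawn from a law that does not depend on $U$. All copies share the same $U$. Then every learner has expected squared error at least $1/2$ on a further copy.*

**Proof of Theorem 2.** If $\rho=1$, the zero predictor gives the upper bound. Otherwise, a nearly optimal $\lambda$ satisfies $\lambda<B^{-2}\le\bar\lambda_1$. Then $\bar d_2(\lambda)\ge1$, and Theorem 1 gives the upper bound.

For the lower bound put $\mu=\rho/(2B^2)\le\bar\lambda_1$. The definition of $\rho$ implies $\bar d_2(\mu)\ge n\rho/2$. Apply Lemma 10 with $\gamma_j=\bar\lambda_{j+1}$ and $\delta=\rho/100$. Let an observation equal $(Ux,y)$ with probability $\delta$, and $(0,0)$ otherwise.

For each $U$, this distribution satisfies the eigenvalue bounds. It is noiseless, with $\|\theta^*\|^2=\delta/\mu\le B^2$. Averaged over $U$, every learner has risk at least $\delta/2=\rho/200$. ∎

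Theorem 4 uses the same construction. Appendix C completes the covariance to exactly $\Sigma$ with points that reveal almost nothing about $U$.

## 6 Learning in polynomial time

Lemma 7 alone gives guarantees for a single ridge regression. For $n\ge2$, take $m=\lfloor n/2\rfloor$, $\Lambda=\lambda m$ and $1\le N\le m$. Form $v_b$ from the first $m$ covariates. On $N-1$ further observations, let $\hat b$ minimize
$$\sum_{i<N}(y_i-\langle v_b,x_i\rangle)^2+\frac Nm\|b\|^2,$$
and put $\tilde f_N=\operatorname{clip}\langle v_{\hat b},\cdot\rangle$. Inner products with sampled points were used as features by Balcan et al. (2006).

Let $f^*(x)=\mathbb E[y\mid x]$. Define
$$A(\lambda)=\inf_\theta\{R(\theta)-R(f^*)+\lambda\|\theta\|^2\},\qquad\ell_\lambda(x)=\sum_{i:\lambda_i>0}\min\Big\{1,\frac{\lambda_i^2}{\lambda^2}\Big\}\frac{\langle x,\varphi_i\rangle^2}{\lambda_i}.$$

**Theorem 11.** *Assume $|y|\le1$.*

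*(a) With $N=\lceil\sqrt m\rceil$, we have $\mathbb ER(\tilde f_N)-R(f^*)\le21A(\lambda)+C(1+d_2(\lambda))/\sqrt n$.*

*(b) If $\ell_\lambda(x)\le n/(C\log n)$ almost surely, then $N=m$ gives the same bound with $n$ in place of $\sqrt n$.*

By (a), well-specified problems with square-summable eigenvalue bounds are uniformly learnable in polynomial time. Since $\mathbb E\ell_\lambda(x)=d_2(\lambda)$, the condition in (b) also involves only squared eigenvalues. For an inner-product kernel with uniform data on a sphere or a hypercube, $\ell_\lambda$ is constant by symmetry.

## 7 Comparison with other bounds

**Bounds through $d_1$.** Lemma 5 shows that clipped ridge regression satisfies the inequality of Theorem 1 with $d_1$ in place of $d_2$. To our knowledge, this was the best distribution-free dependence on the spectrum. Bounds through $d_1$ are known to be minimax for regular kernels, whose tail beyond the critical index $k$ has trace $O(k\lambda)$ (Yang et al., 2017). For those kernels $d_1$ and $d_2$ are comparable. Theorem 2 also settles the long-tailed spectra that arise in benign overfitting. The quantity $d_2$ is familiar as the variance of ridge regression, but the random-design bound of Hsu et al. (2014) still requires $n\gtrsim d_1\log d_1$.

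**Sharp bounds for ridge regression.** The bound of Theorem 1 is informative for $\lambda$ down to order $(n^{-1}\sum_{i>k}\lambda_i^2)^{1/2}$. This is the fluctuation scale from Section 3.2, now reached without independence. The theorem also allows misspecification, under which interpolation is in general inconsistent (Shamir, 2022).

In the other direction, Tsigler and Bartlett (2023) allow unbounded responses. Their bias is quadratic in the regularization, and their variance term scales with the noise, so their bounds can be smaller for well-behaved designs. Theorem 4 shows that such refinements require distributional assumptions. Its construction uses rare covariates of large norm, so it is consistent with faster rates for bounded kernels.

**Cancelling the tail.** Zhao (2026a,b) removes the floor created by the tail in Gaussian head–tail models, using shifted gradient descent or corrected principal component regression. In the first of these papers the remaining error is governed by the squared tail eigenvalues. Ranade and Sahai (2026) study one spike $\gamma$ above a flat tail of dimension $p$. They identify the thresholds $p/\gamma^2$ for the best predictor in the span of the data and $p/\gamma$ for interpolation, which correspond to $d_2$ and $d_1$. Our results show that the first threshold governs arbitrary distributions and arbitrary learners.

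Square summability is also the condition under which Koltchinskii and Giné (2000) recover the spectrum of a kernel operator from its Gram matrix with the diagonal deleted. Corollary 3 gives the same boundary for prediction.

## 8 Conclusions

The implicit regularization created by a long tail of eigenvalues is a cost of ridge regression that a learner can avoid, whatever the distribution of the covariates. The unavoidable cost is determined by the squared eigenvalues. It gives the minimax regret for every spectrum, up to an absolute constant.

We do not know whether the full bound of Theorem 1 can be attained in polynomial time. Bounds in high probability and extensions to unbounded responses also remain open.

## Appendix A. Auxiliary lemmas

**Proof of Lemma 5.** Put $W=(\sum_jz_jz_j^\top+\kappa I)^{-1}$. The normal equations give
$$\hat\theta_{-i}=\hat\theta-\tilde r_iWz_i,$$
and hence $r_i=(1-h_i)\tilde r_i$. Therefore $(1-h_i)^2\min\{\tilde r_i^2,\tau^2\}\le r_i^2$. Since $1-(1-h_i)^2\le2h_i$, part (a) follows.

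For (b), comparison with $\theta=0$ shows that $\kappa\|\hat\theta\|^2$, $\kappa\|\hat\theta_{-i}\|^2$ and $\sum_ir_i^2$ are all at most $N$. At most $2h$ indices have $h_i>1/2$, and they contribute at most $2h$ to the average. For the other indices $|\tilde r_i|\le2|r_i|$. Using $\kappa\|Wz_i\|^2\le h_i$, we obtain
$$\kappa\|\hat\theta_{-i}\|^2\le\kappa\|\hat\theta\|^2+4\sqrt{Nh_i}\,|r_i|+2r_i^2.$$
By Cauchy–Schwarz, the last two terms average to at most $4\sqrt h+2\le2h+4$.

Finally, $h=\sum_js_j(Z)^2/(s_j(Z)^2+\kappa)$, which gives (c). ∎

**Proof of Lemma 6.** The operator $\Sigma_\perp$ is a compression of the tail of $\Sigma$. Thus $\|\Sigma_\perp\|\le\lambda$ and $\operatorname{tr}\Sigma_\perp^2\le\sum_{i>k}\lambda_i^2$. In particular $\|T\|\le1$, and $T\theta_0=\theta_0$ by construction.

The vector $\Delta=(I-\Pi-\Sigma_\perp/\lambda)v$ lies in the range of $I-\Pi$, so it is orthogonal to $\theta_0$. Moreover,
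$$\|\Delta\|_\Sigma^2=\langle\Delta,\Sigma_\perp\Delta\rangle\le\langle v,\Sigma_\perp v\rangle=\lambda\|(I-\Pi)Tv\|^2\le\lambda\|Tv-\theta_0\|^2.$$

For (b), split $Tx$ into $\Pi x$ and $(\Sigma_\perp/\lambda)^{1/2}x$. By (3) and Lemma 5(c),
$$\mathbb Eh\le k+1+\frac{2(m+1)}{\Lambda\lambda}\operatorname{tr}\Sigma_\perp^2\le4D.\qquad\blacksquare$$

**Proof of Lemma 9.** For $|y|\le1$, the function $t\mapsto e^{-(y-t)^2/8}$ is concave on $[-1,1]$. Append an independent observation, and put $Z_j=\sum_\omega P(\omega)e^{-S_j(\omega)/8}$. By concavity, the loss of $\bar f_j$ on observation $j+1$ is at most $-8\log(Z_{j+1}/Z_j)$. These bounds sum to
$$-8\log Z_{m+1}\le\mathbb E_QS_{m+1}+8\,\mathrm{KL}(Q\|P).$$
Take expectations, divide by $m+1$, and use convexity of $R$. ∎

## Appendix B. The pilot and corrected estimates

**Proof of Lemma 7.** Run ridge regression with covariates $Tu_s$, responses $\langle\theta_0,u_s\rangle=\langle\theta_0,Tu_s\rangle$ and $\kappa=\Lambda$. Let $\hat\theta$ be the solution and $b$ its vector of residuals. The normal equations give $\hat\theta=Tv_b$ and $\|\hat\theta-\theta_0\|\le\|\theta_0\|$. Comparing the objective with its value at $\theta_0$ gives $\|b\|^2\le\Lambda\|\theta_0\|^2$.

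Append $(Tx,\langle\theta_0,x\rangle)$ as observation $m+1$, and let $O$ be the set of $x$ for which $h_{m+1}>1/2$. Exchangeability and Lemma 6(b) give $\mathbb P(x\in O)\le8D/m$.

Outside $O$ we have $\tilde r_{m+1}^2\le4r_{m+1}^2$. Exchangeability also gives $\mathbb Er_{m+1}^2\le\Lambda\|\theta_0\|^2/(m+1)$. Finally,
$$\langle v_b-\theta_0,x\rangle=-\tilde r_{m+1}+\langle v_b-T^2v_b,x\rangle.$$
By Lemma 6(a), the last term has second moment at most $\lambda\|\theta_0\|^2$. The claimed bound follows, with constant $2\cdot4+2=10$. ∎

**Proof of Lemma 8.** *Step 1: consequences of optimality.* For every $\theta$ and every set $G\subset G_0$, the inequalities $\mathcal L(\theta)\ge\mathcal L(\theta_0)$ and $\psi\le16$ give
$$\mathbb E\big[\psi(y-\langle\theta,x\rangle)\mathbf 1_G\big]+\lambda\|\theta\|^2\ge\mathbb E\eta^2+\lambda\|\theta_0\|^2-16\,\mathbb P(G_0\setminus G).\tag{7}$$
Taking $G=G_0$ shows that $\theta_0$ minimizes the quadratic function $\mathbb E[(y-\langle\theta,x\rangle)^2\mathbf 1_{G_0}]+\lambda\|\theta\|^2$. Hence
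$$\mathbb E[\eta\langle\Delta,x\rangle]=\lambda\langle\theta_0,\Delta\rangle\qquad\text{for all }\Delta.\tag{8}$$
We will apply (7) and (8) conditionally on the training data.

*Step 2: stability of the surrogate solution.* Put $z_l=\xi_lTw_l$ and $t_l=\xi_ly_l'$, and append an $(m+1)$-st pair generated in the same way. Given the first block, these pairs are i.i.d. Let $\hat\theta_N$ minimize
$$V_N(\theta)=\sum_{l\le N}(t_l-\langle\theta,z_l\rangle)^2+\frac\Lambda2\|\theta\|^2.$$
For $N\in\{m,m+1\}$, apply Lemma 5(a) with $\tau=4$, Lemma 5(b) and Lemma 6(b). By exchangeability,
$$\frac N2\,\mathbb E\big[\psi(y-\langle T\hat\theta_{N-1},x\rangle)\mathbf 1_{G_1}\big]+\frac\Lambda2\,\mathbb E\|\hat\theta_{N-1}\|^2\le\mathbb EV_N(\hat\theta_N)+CD.$$
Comparison with $\theta=0$ gives $\frac\lambda2\|\hat\theta_{N-1}\|^2\le1$. We may therefore replace $\Lambda$ on the left by $\lambda N$, at a cost of at most $1$.

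Now use $\|T\|\le1$ and (7) with $\theta=T\hat\theta_{N-1}$. The modified left side is at least
$$\frac N2\big(\mathbb E\eta^2+\lambda\|\theta_0\|^2\big)-8N\,\mathbb P(x\in O)\ge\mathbb EV_N(\theta_0)-CD.$$
Thus $\mathbb E[V_N(\theta_0)-V_N(\hat\theta_N)]\le CD$. Expanding the quadratic $V_N$ around its minimizer, we get
$$\mathbb E\sum_{l\le N}\langle\hat\theta_N-\theta_0,z_l\rangle^2+\frac\Lambda2\,\mathbb E\|\hat\theta_N-\theta_0\|^2\le CD,\qquad N\in\{m,m+1\}.\tag{9}$$

*Step 3: stability at a test point.* Let $G_2$ consist of those $(x,y)\in G_1$ for which $Tx$ has leverage at most $1/2$ when appended to $z_1,\dots,z_m$, with $\kappa=\Lambda/2$. Then
$$\mathbb P(G_1\setminus G_2)=2\,\mathbb P(h_{m+1}>1/2)\le16D/m.$$
Together with Lemma 7, this proves the first claim.

Put $\eta'=t_{m+1}-\langle\theta_0,z_{m+1}\rangle$, so that $|\eta'|\le4$. Lemma 5(a) gives
$$(1-h_{m+1})\langle\theta_0-\hat\theta_m,z_{m+1}\rangle=\langle\theta_0-\hat\theta_{m+1},z_{m+1}\rangle+h_{m+1}\eta'.$$
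When $h_{m+1}\le1/2$, it follows that
$$\langle\theta_0-\hat\theta_m,z_{m+1}\rangle^2\le8\langle\theta_0-\hat\theta_{m+1},z_{m+1}\rangle^2+64h_{m+1}.$$
Let $\Delta'=T(\hat\theta_m-\theta_0)$. Exchangeability, (9) and Lemma 6(b) now give
$$\mathbb E\big[\langle\Delta',x\rangle^2\mathbf 1_{G_2}\big]+\lambda\,\mathbb E\|\Delta'\|^2\le CD/m.\tag{10}$$

*Step 4: the coefficients.* Put $a_l=\xi_l\langle v_b-T\hat\theta_m,w_l\rangle$. By Lemma 7 and (9),
$$\mathbb E\|a\|^2\le2\,\mathbb E\sum_l\xi_l\langle v_b-\theta_0,w_l\rangle^2+2\,\mathbb E\sum_l\langle\hat\theta_m-\theta_0,z_l\rangle^2\le10\Lambda\|\theta_0\|^2+CD.$$
Adding $\|b\|^2\le\Lambda\|\theta_0\|^2$ proves the second claim.

With this choice of $a$, the normal equations for $V_m$ read $\hat\theta_m=T\theta_{a,b}$. Consequently
$$\theta_{a,b}=\theta_0+\Delta'+\Delta,\qquad\Delta=\theta_{a,b}-T^2\theta_{a,b}.$$
By Lemma 6(a) and (9), $\Delta$ is orthogonal to $\theta_0$ and $\mathbb E\|\Delta\|_\Sigma^2\le CD/m$.

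*Step 5: the risk.* On $G_2$, the residual of $\theta_{a,b}$ is $\eta-\langle\Delta'+\Delta,x\rangle$. By (10) and Step 4, $\mathbb E[\langle\Delta'+\Delta,x\rangle^2\mathbf 1_{G_2}]\le CD/m$. It remains to bound the two cross terms.

By (8), $\mathbb E[\eta\langle\Delta,x\rangle]=0$. Therefore
$$-2\,\mathbb E[\eta\langle\Delta,x\rangle\mathbf 1_{G_2}]=2\,\mathbb E[\eta\langle\Delta,x\rangle\mathbf 1_{G_0\setminus G_2}]\le16\,\mathbb P(G_0\setminus G_2)+\mathbb E\|\Delta\|_\Sigma^2\le CD/m.$$
For the other term, apply (7) with $\theta=\theta_0-\Delta'$ and $G=G_2$, and use $\psi(t)\le t^2$. This gives
$$-2\,\mathbb E[\eta\langle\Delta',x\rangle\mathbf 1_{G_2}]\le\mathbb E[\langle\Delta',x\rangle^2\mathbf 1_{G_2}]+16\,\mathbb P(G_0\setminus G_2)+\lambda\,\mathbb E\big(\|\Delta'\|^2+2\|\theta_0\|\|\Delta'\|\big).$$
Since $2\|\theta_0\|\|\Delta'\|\le\frac12\|\theta_0\|^2+2\|\Delta'\|^2$, the right side is at most $\frac\lambda2\|\theta_0\|^2+CD/m$ by (10). This proves the third claim. ∎

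## Appendix C. Lower bounds

**Proof of Lemma 10.** Put $q=\lceil2n\delta\rceil$. We first choose finitely many group sizes $p_g$ with $\sum_g1/p_g=1/q$. If $q=1$, take one group of size one.

If $q\ge2$, then $n\delta>1/2$, so $q<4n\delta$ and $d'>48n\delta>12q$. Assign to each positive $\gamma_j$ the smallest level $l\ge0$ with $\mu2^{-l}\le\gamma_j$. If $n_l$ indices have level $l$, then $\sum_ln_l4^{-l}\ge d'/4$. Form as many groups of size $q2^l$ as possible from the indices of level $l$. Their levels $l(g)$ satisfy
$$\sum_g2^{-l(g)}\ge\sum_l\Big(\frac{n_l4^{-l}}q-2^{-l}\Big)\ge\frac{d'}{4q}-2>1.$$
Take a finite subfamily with sum at least one, and list its terms in decreasing order. Both $1$ and each partial sum are multiples of the next term, so some partial sum equals $1$. Keep the groups in that partial sum.

Let $E$ have an orthonormal basis $e_{g,j}$, $1\le j\le p_g$. Take a fair sign $y$ and independent indices $J_g$, uniform on $\{1,\dots,p_g\}$. Set
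$$x=y\sqrt{\frac{\mu q}\delta}\,\sum_ge_{g,J_g},\qquad v=\sqrt q\,\sum_g\frac1{p_g}\sum_je_{g,j}.$$
Then $\|v\|=1$ and (a) holds. The decomposition in (b) holds with
$$\Gamma=\bigoplus_g\frac{\mu q}{p_g}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{p_g}\Big).$$
If $q=1$, then $v^\perp=\{0\}$. Otherwise the $p_g$ eigenvalues of block $g$ are at most $\mu2^{-l(g)}$, which is at most each $\gamma_j$ assigned to that group. This proves (b).

Let $U$ be diagonal with independent fair signs. The probability that the test copy shares a coordinate with some training copy is at most $n\delta\sum_g1/p_g\le1/2$. Condition on the positions of all nonzero coordinates, and suppose that none is shared. The signs of the test covariate are then its label multiplied by fair signs that appear nowhere else. The label is a fair sign given everything observed, so the conditional squared error is at least one. This proves (c). ∎

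**Proof of Theorem 4.** Let $\rho$ be the displayed rate. Theorem 1 and the zero predictor give the upper bound.

For the lower bound, let $\theta_i^*=\langle\theta^*,\varphi_i\rangle$ and $\theta_j^*=\langle\theta^*,\varphi_j\rangle$ be the two components in the hypothesis. Put $\mu=c_0\rho$, where
$$c_0=\min\Big\{\frac12,\ \frac{\lambda_i}2,\ \frac{\lambda_j}2,\ \frac1{400\|\theta^*\|^2}\Big\}.$$
The definition of $\rho$ gives $1+d_2(\mu)\ge n\rho/2$.

*The hidden direction.* Let $v$ be a unit vector proportional to $(\lambda_j-\mu)\theta_j^*\varphi_i-(\lambda_i-\mu)\theta_i^*\varphi_j$. With a suitable choice of sign,
$$\langle v,(\Sigma-\mu I)\theta^*\rangle=0,\qquad\mu vv^\top\preceq\Sigma/2,\qquad\langle v,\theta^*\rangle\ge\frac{|\lambda_i-\lambda_j|\,|\theta_i^*\theta_j^*|}{\lambda_1\|\theta^*\|}.$$
Put $\delta=\mu\langle v,\theta^*\rangle^2$. It has order $\rho$, and $\delta\le\|\theta^*\|_\Sigma^2/2$.

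*The embedding.* Let $Q$ project onto the orthogonal complement of $\Sigma^{1/2}v$, $\Sigma^{1/2}\theta^*$ and $\Sigma^{3/2}\theta^*$. The operator $\Sigma_1=\Sigma^{1/2}Q\Sigma^{1/2}\preceq\Sigma$ annihilates $v$, $\theta^*$ and $\Sigma\theta^*$. It differs from $\Sigma$ by an operator of rank at most three. Taking $\gamma$ to be the eigenvalues of $\Sigma_1/2$, interlacing gives $1+d'\ge(1+d_2(\mu))/4$. Hence
$$n\delta\le n\rho/400\le(1+d')/50,$$
and Lemma 10 applies.

Embed its space $E$ in $\mathcal H$. Send its distinguished vector to $v$, and the remaining eigenvectors of $\Gamma$ to the corresponding eigenvectors of $\Sigma_1$. The embedded pair satisfies $y=\langle\theta^*,x\rangle$, and
$$\Sigma_0:=\mu vv^\top+\Gamma\preceq\Sigma/2+\Sigma_1/2\preceq\Sigma.$$

*Completing the covariance.* Put
$$u=(\Sigma-\Sigma_0)\theta^*=\Sigma\theta^*-\mu\langle v,\theta^*\rangle v,\qquad s=\langle\theta^*,u\rangle=\|\theta^*\|_\Sigma^2-\delta>0.$$
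By the choices of $v$ and $\Sigma_1$, the vector $u$ is orthogonal to $E$. The operator $\Sigma_2=\Sigma-\Sigma_0-uu^\top/s$ is positive semidefinite by Cauchy–Schwarz, and it annihilates $\theta^*$.

Let $\varepsilon=\min\{1-\|\theta^*\|_\Sigma^2,\ 1/(16n)\}$. Draw an observation as follows:

- With probability $\delta$, take the embedded pair.
- With probability $s$, take $(u/s,1)$.
- With probability $\varepsilon$, take $y=0$ and a covariate with second moment $\Sigma_2/\varepsilon$. For example, choose the $l$-th eigenvector of $\Sigma_2$ with probability $2^{-l}$ and scale it accordingly.
- Otherwise take $(0,0)$.

This distribution has covariance exactly $\Sigma$, and $y=\langle\theta^*,x\rangle\in[-1,1]$.

Rotate it by the map $U$ of Lemma 10, extended by the identity on $E^\perp$. Points of the second and fourth kinds do not depend on $U$. Points of the third kind occur in the sample with probability at most $1/16$. We may assume that the learner clips its output, so replacing those points by zero changes its expected loss by at most $1/4$. By Lemma 10(c), its risk averaged over $U$ is at least $\delta/4$. ∎

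## Appendix D. Proof of Theorem 11

Fix $\theta$, and let $\theta_0$ be its projection onto $\varphi_1,\dots,\varphi_k$. Take $b$ and $O$ from Lemma 7. Let $g$ equal $\langle v_b,\cdot\rangle$ outside $O$ and $f^*$ on $O$. Since $\|\theta-\theta_0\|_\Sigma^2\le\lambda\|\theta-\theta_0\|^2$,
$$\mathbb ER(g)-R(f^*)\le4\big(R(\theta)-R(f^*)\big)+4\lambda\|\theta-\theta_0\|^2+20\lambda\|\theta_0\|^2.$$

Append a test point to the $N-1$ training points, and let $\pi$ be the probability that at least one of the $N$ covariates lies in $O$. When none does, compare the ridge objective with its value at $b$ and apply Lemma 5(a) with $\tau=2$. Otherwise bound each loss by $4$. By (4) and Lemma 5(c), the expected total leverage is at most $d_2(\lambda)$. Exchangeability gives
$$\mathbb ER(\tilde f_N)\le\mathbb ER(g)+\lambda\|\theta_0\|^2+\frac{8d_2(\lambda)}N+4\pi.$$
Here $T$ and $O$ do not depend on $\theta$. Taking the infimum over $\theta$, we obtain
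$$\mathbb ER(\tilde f_N)-R(f^*)\le21A(\lambda)+\frac{8d_2(\lambda)}N+4\pi.$$
The union bound $\pi\le8ND/m$ proves (a).

For (b), put $\bar\ell=n/(C\log n)$. We may assume $\bar\ell\ge1$, since otherwise $n$ is bounded by a constant. Let
$$S=T\Sigma T,\qquad z=(S+\lambda I)^{-1/2}Tx,\qquad M=\mathbb Ezz^\top.$$
Then $\|z\|^2\le\ell_\lambda(x)\le\bar\ell$, $\|M\|\le1$ and $\operatorname{tr}M\le d_2(\lambda)$.

We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1), which extends to $\mathcal H$ by finite-dimensional approximation. It concerns independent centered self-adjoint $X_s\preceq LI$ with $\sum_s\mathbb EX_s^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sX_s\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).$$
Apply it to $X_s=(M-z_sz_s^\top)/m$, where $z_s$ is formed from $u_s$. Take $L=1/m$ and $t=1/2$, and let $V$ be $\bar\ell M/m$ with its largest eigenvalue raised to $\bar\ell/m$. Outside an event of probability at most $4D/n$, we obtain
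$$\sum_s(Tu_s)(Tu_s)^\top+\Lambda I\succeq\frac m2(S+\lambda I).$$
When this holds, almost every test point has leverage at most $2\bar\ell/m\le1/2$, so $O$ has probability zero. Thus $\pi\le4D/n$, which proves (b). ∎
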